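\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bbm, mathtools, natbib}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\1}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\osa}{\textsf{One-Step-Ahead}}
\newcommand{\aosa}{\textsf{Almost-One-Step-Ahead}}
\newcommand{\sosa}{\textsf{Sometimes-One-Step-Ahead}}
\newcommand{\Predict}{\textsf{Predict}}
\newcommand{\Peek}{\textsf{Peek}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1.}}{\hspace*{\fill}$\square$\par\medskip}

\title{The Optimal Distance to Calibration with $k$ Peeks at the Next Outcome}
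\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{acrs} obtain distance to calibration $2\sqrt T+1$ by staying close to a hypothetical predictor that sees each outcome before predicting it. \cite{jigu} recently showed that the $\sqrt T$ rate cannot be improved. We ask what happens if the forecaster really can see the outcome first, but only on $k$ rounds of its choice. We determine the answer up to constant factors for every $k\le T/2$. The optimal expected distance to calibration remains $\Theta(\sqrt T)$ for $k\le 2\sqrt T$, and is $\Theta\big(\frac Tk\log\frac{k^2}{T}\big)$ for larger $k$. The upper bound is attained by an explicit randomized algorithm against adaptive adversaries. The lower bound, including its logarithmic factor, holds for outcome sequences fixed in advance.
\end{abstract}

\section{Introduction}

A forecaster of binary events is \emph{calibrated} if each probability it announces equals the frequency of the event on the rounds where that probability was announced. The \emph{distance to calibration} of \cite{blasiok} is the total amount by which the forecasts must be moved to make this true. Over $T$ adversarial rounds, \cite{qiaozheng} showed that this distance can be kept to $O(\sqrt T)$, and \cite{jigu} proved a matching lower bound. \cite{acrs} reach the optimal rate with a very short argument, related to the two-choice forecasts of \cite{guptaramdas}. They first analyze a hypothetical algorithm, $\osa$, which picks one of two adjacent forecasts after seeing the outcome. Their actual algorithm, $\aosa$, never sees the outcome in time, but is always within one grid point of $\osa$.

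One of these algorithms looks ahead on every round and the other on none. In this paper we ask what lies between them: \emph{how small can distance to calibration be if the forecaster may peek at the outcome on $k$ rounds?} We show that the first $\sqrt T$ peeks are worth only a constant factor, and that from then on the optimal rate is
\[
\Theta\Big(\frac Tk\log\frac{k^2}{T}\Big).
\]
For example, $T^{2/3}$ peeks bring the distance down to $\Theta(T^{1/3}\log T)$, while peeking on half of all rounds still leaves $\Theta(\log T)$. The closest result we know of concerns regret: \cite{russo} show that $k$ advance queries for the best action give optimal regret $\Theta(\min\{\sqrt T,T/k\})$ (see also \cite{bhaskara} on budgeted hints). Calibration differs by an unavoidable logarithmic factor. Our lower bound extracts this factor from rare events, by varying the probability of a one over many orders of magnitude.

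The difficulty in the upper bound is that a peek can remove at most one unit of bias, at one forecast value, whereas forecasts that are close to calibrated can carry a great deal of bias that cancels between nearby values. So the forecaster cannot afford to repair all of its bias, and must decide which part matters. Algorithm~\ref{alg} makes this decision with a projection. Bias that survives the projection is harmless for distance to calibration. The rest is recorded as debt, which is repaid by peeking.

\medskip
\begin{algorithm}[H]
\KwIn{Horizon $T$ and integer $n\ge2$, which determine the blocks $B$, grid points $x_{B,i}$, matrix $Q$, radius $L$ and potential $\Phi$ of Section~\ref{sec:upper}}
Set $f_B=0$ and $d_B=0$ in $\R^n$ for every block $B$\;
\For{$t=1$ \KwTo $T$}{
Call $B$ \emph{locked} if it is an inner block and $\|d_B\|_1>n$. The following moves are available.

\smallskip
$\Predict(B,i)$, for $B$ not locked and $i\in[n]$: predict $x_{B,i}$. Once $y^t$ is revealed, set in order
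\[
z\gets Qf_B+(x_{B,i}-y^t)\mathbf e_i,\qquad
f_B\gets\argmin_{\|f\|_\infty\le L}\big(\tfrac12 f^\top Qf-z^\top f\big),\qquad
d_B\gets d_B+z-Qf_B .
\]
$\Peek(B)$, for $B$ locked: let $i$ maximize $|d_{B,i}|$, and peek at $y^t$. If $x_{B,i}-y^t$ and $d_{B,i}$ have opposite signs, predict $x_{B,i}$ and add $x_{B,i}-y^t$ to $d_{B,i}$. Otherwise predict $y^t$.

\smallskip
Play a move drawn from a distribution that minimizes the maximum, over $y^t\in\{0,1\}$, of the expected increase in $\Phi$\;
}
\caption{$\sosa$}
\label{alg}
\end{algorithm}

\section{Setting}

In each round $t=1,\dots,T$, an adversary who knows the earlier rounds commits to an outcome $y^t\in\{0,1\}$. The forecaster then decides, possibly at random, whether to \emph{peek}, in which case it is shown $y^t$. It makes a prediction $p^t\in[0,1]$, and $y^t$ is revealed. A forecaster has \emph{budget} $k$ if it never peeks more than $k$ times.

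The \emph{bias} at a value $p$ is $\alpha(p)=\sum_t\1[p^t=p](p^t-y^t)$. Expected calibration error and distance to calibration are
\[
\ECE(p^{1:T},y^{1:T})=\sum_p|\alpha(p)|,\qquad
\CalDist(p^{1:T},y^{1:T})=\min_{q^{1:T}:\ \ECE(q^{1:T},y^{1:T})=0}\|p^{1:T}-q^{1:T}\|_1 .
\]
We omit the arguments when they are clear. We will use that $\CalDist\le\ECE$ \citep{qiaozheng}; this is Lemma~1 of \cite{acrs}. Also, a concatenation of perfectly calibrated sequences is perfectly calibrated, so $\CalDist$ is subadditive over any partition of the rounds.

We need one tool for bounding the distance from below and one for bounding it from above. Both are versions of the known relationship between distance to calibration and Lipschitz tests \citep{blasiok,qiaozheng}, and we give direct proofs.

\begin{lemma}\label{lem:test}
Suppose that $p\mapsto\varphi(p)(y-p)$ is $H$-Lipschitz on $[0,1]$ for both $y\in\{0,1\}$. Then $\big|\sum_t\varphi(p^t)(y^t-p^t)\big|\le H\cdot\CalDist$.
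\end{lemma}
\begin{proof}
The sum vanishes on perfectly calibrated sequences and is $H$-Lipschitz in $\ell_1$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $0<x_1<\dots<x_M<1$, and suppose that each prediction is either some $x_i$ or equal to its outcome. Write $A_i=\alpha(x_1)+\dots+\alpha(x_i)$. Then
\[
\CalDist\le 4\sum_{i<M}|A_i|(x_{i+1}-x_i)+|A_M|+10M .
\]
\end{lemma}
\begin{proof}
Rounds with $p^t=y^t$ can be ignored. We first move the other predictions fractionally, and then round.

If $\alpha(x)>0$, set aside $\alpha(x)/x$ of the rounds with prediction $x$ and outcome $0$. If $\alpha(x)<0$, set aside $|\alpha(x)|/(1-x)$ of those with outcome $1$. In both cases there are enough such rounds, and the rounds remaining at $x$ have zero bias. Now scan the values from left to right, matching as much as possible of the bias at each value with unmatched bias of the opposite sign to its left. Each match exhausts one of its two values, so there are at most $M$ matches. After $x_i$, the unmatched bias has a single sign and total size $|A_i|$. Hence at most $|A_i|$ units are matched across the gap $(x_i,x_{i+1})$, and $|A_M|$ units are never matched.

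A matched unit consists of $1/x$ zeros at some value $x$ and $1/(1-x')$ ones at some value $x'$. If $|x-x'|\le1/2$, move them all to their average outcome $x/(1+x-x')$. This costs $2|x-x'|/(1+x-x')\le4|x-x'|$. Otherwise move the zeros to $0$ and the ones to $1$, at cost $2\le4|x-x'|$. Move each unmatched unit to its outcome, at cost $1$. The result is a perfectly calibrated fractional assignment of cost at most $4\sum_{i<M}|A_i|(x_{i+1}-x_i)+|A_M|$.

This assignment consists of at most $5M$ pieces, each with a single origin, outcome and destination: $2M$ that stay, $2M$ that are matched and $M$ that are unmatched. Round the size of each piece down, and move each of the at most $5M$ leftover rounds to its outcome. This adds at most $5M$ to the cost and gives a sequence $q^{1:T}$ with $\ECE(q^{1:T},y^{1:T})\le5M$. The lemma follows from the triangle inequality and $\CalDist\le\ECE$.
\end{proof}

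Let $V(T,k)$ be the infimum, over forecasters with budget $k$, of the largest value of $\E[\CalDist]$ that an adversary can force. The results discussed above say that $V(T,0)=\Theta(\sqrt T)$. Our main result is the following.

\begin{theorem}\label{thm:main}
For all sufficiently large $T$ and all integers $0\le k\le T/2$,
\[
V(T,k)=
\begin{cases}
\Theta\big(\sqrt T\big) & \text{if } k\le2\sqrt T,\\[3pt]
\Theta\Big(\dfrac Tk\log\dfrac{k^2}{T}\Big) & \text{if } k>2\sqrt T,
\end{cases}
\]
with universal constants. For every forecaster, the lower bound holds on some fixed outcome sequence.
\end{theorem}

Unlike $\aosa$, our forecaster is randomized. We do not know whether a deterministic forecaster can achieve the same rate.

\section{Analysis of Algorithm~\ref{alg}}\label{sec:upper}

We begin by defining the objects that the algorithm uses. Given $n\ge2$, let
\[
D=\max\big\{2,\lceil\log_2(T/n^2)\rceil\big\},\qquad J=2^D\ge T/n^2,\qquad L=nD .
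\]
Cover $[0,1]$ by $2D+2$ \emph{blocks}. The \emph{inner} blocks are $[2^{-b-1},2^{-b}]$ for $b=1,\dots,D$, together with their reflections about $1/2$. The two \emph{end} blocks are $[0,2^{-D-1}]$ and its reflection. Let $w_B$ be the length of $B$. Cut $B$ into $n$ equal intervals, and let $x_{B,1}<\dots<x_{B,n}$ be their midpoints. For all $\theta,x\in B$ we have
\begin{equation}\label{eq:block}
\theta(1-\theta)\le2w_B,\qquad\text{and, if $B$ is inner,}\qquad \theta(1-x)\ge w_B/2 .
\end{equation}
Let $\Lambda$ be the Laplacian of the path on $n$ vertices, so that $f^\top\Lambda f=\sum_{i<n}(f_i-f_{i+1})^2$, and define the positive definite matrix
\[
Q=\Lambda^{1/2}+\frac nJ\,\Lambda+\frac1L\,I .
\]
If $N$ peeks have been made so far, the potential is
\[
\Phi=N+\sum_B\frac1{w_B}\Big(2\|d_B\|_1+\frac{f_B^\top Qf_B}{L}\Big).
\]

Let $\alpha_B\in\R^n$ be the vector of current biases at the grid points of $B$. Both kinds of move preserve the invariant
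\begin{equation}\label{eq:inv}
\alpha_B=Qf_B+d_B,\qquad\|f_B\|_\infty\le L .
\end{equation}
Thus $Qf_B$ is the bias that we tolerate, and $d_B$ is the debt. Hedging against a quadratic form in the biases is the idea behind defensive forecasting \citep{vovk,kakadefoster}. What we add is the constraint on $f_B$, together with the rule that peeks pay for whatever the constraint cuts off. For this to work, $Q$ must be large enough that one prediction adds little to the quadratic form, and small enough that a bias of $Qf_B$ is close to calibrated. The next lemma shows that $Q$ meets both demands.

\begin{lemma}\label{lem:Q}
The matrix $Q$ has the following properties.
\begin{enumerate}
\item[(a)] $Q_{jj}\ge\sum_{i\ne j}|Q_{ij}|$ for every $j$.
\item[(b)] $(Q^{-1})_{ii}\le3D$ for every $i$.
\item[(c)] If $\|f\|_\infty\le L$, the prefix sums $P_1,\dots,P_n$ of the vector $Qf-f/L$ satisfy $P_n=0$ and
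\[
\frac1n\sum_{i<n}|P_i|\le L+\sqrt{f^\top Qf/J}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $W=I-\Lambda/2$ is symmetric and stochastic. On $[-1,1]$ we have $1-\sqrt{1-z}=\sum_{r\ge1}c_rz^r$, where $c_r>0$ and $\sum_rc_r=1$. So $\Lambda^{1/2}=\sqrt2\sum_rc_r(I-W^r)$ has nonpositive off-diagonal entries and zero column sums. The same is true of $\Lambda$, which gives (a).

(b) An orthonormal eigenbasis of $\Lambda$ is given by $u_0(i)=1/\sqrt n$ and $u_j(i)=\sqrt{2/n}\cos\big(\pi j(i-\frac12)/n\big)$ for $1\le j<n$. The eigenvalue of $u_j$ is $\sigma_j^2$, where $\sigma_j=2\sin\frac{\pi j}{2n}\ge2j/n$. Therefore
\[
(Q^{-1})_{ii}\le\frac Ln+\frac2n\sum_{j=1}^{n-1}\frac1{\sigma_j+n\sigma_j^2/J}
\le D+\sum_{j\ge1}\min\Big\{\frac1j,\frac J{2j^2}\Big\}\le D+\ln J+\frac32\le3D .
\]

(c) For any $g\in\R^n$, the $i$-th prefix sum of $\Lambda g$ is $g_i-g_{i+1}$ for $i<n$, and is $0$ for $i=n$. So the vector of prefix sums has Euclidean norm $\sqrt{g^\top\Lambda g}$. We apply this to each term of $Qf-f/L=\Lambda^{1/2}f+\frac nJ\Lambda f$. For the first term, take $g=\Lambda^{-1/2}f$ (using the pseudoinverse), which gives norm at most $\|f\|_2\le\sqrt nL$. For the second, take $g=\frac nJf$, which gives norm $\frac nJ\sqrt{f^\top\Lambda f}\le\sqrt{nf^\top Qf/J}$. The claim follows by Cauchy--Schwarz.
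\end{proof}

Next we show that a single prediction creates little debt, and that the quadratic form pays for the debt it creates.

\begin{lemma}\label{lem:step}
Suppose that $\Predict(B,i)$ changes $f_B$ from $f$ to $f'$ and adds $v$ to $d_B$. Let $\rho=x_{B,i}-y^t$. Then $\|v\|_1\le1$, and
\[
f'^\top Qf'+2L\|v\|_1\le f^\top Qf+2\rho f_i+3D\rho^2 .
\]
\end{lemma}
\begin{proof}
By definition $z=Qf+\rho\mathbf e_i=Qf'+v$. The optimality conditions for $f'$ say that $v_j>0$ only if $f'_j=L$, and $v_j<0$ only if $f'_j=-L$. In particular $f'^\top v=L\|v\|_1$. Expanding $z^\top Q^{-1}z$ in two ways gives
\[
f'^\top Qf'+2L\|v\|_1+v^\top Q^{-1}v=f^\top Qf+2\rho f_i+\rho^2(Q^{-1})_{ii},
\]
and Lemma~\ref{lem:Q}(b) yields the displayed inequality.

For the bound on $\|v\|_1$ we use the standard $\ell_1$ contraction argument for obstacle problems. Let $g=f'-f$. Since $\|f\|_\infty\le L$, the optimality conditions imply $v_jg_j\ge0$ for all $j$. So there is $s\in\{-1,1\}^n$ with $s_jv_j=|v_j|$ and $s_jg_j=|g_j|$. By Lemma~\ref{lem:Q}(a),
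\[
s^\top Qg\ge\sum_j|g_j|\Big(Q_{jj}-\sum_{l\ne j}|Q_{lj}|\Big)\ge0 .
\]
Hence $\|v\|_1\le s^\top(v+Qg)=\rho s_i\le1$.
\end{proof}

\begin{theorem}\label{thm:alg}
Run Algorithm~\ref{alg} against any adversary until any stopping time $\tau\le T$. The expected number of peeks is at most $10T/n$, and $\E[\CalDist(p^{1:\tau},y^{1:\tau})]\le86\,nD$.
\end{theorem}
\begin{proof}
We first show that in every round $\Phi$ increases by at most $10/n$ in conditional expectation. As in the minimax proof of calibration \citep{hart}, it suffices to give, for each $\theta\in[0,1]$, an available move with this guarantee when $y^t\sim\mathrm{Bernoulli}(\theta)$. The minimax theorem then provides one distribution over moves that works for both outcomes. Let $B$ be a block containing $\theta$.

If $B$ is not locked, play $\Predict(B,i)$, where $x_{B,i}$ is the grid point of $B$ nearest to $\theta$. Then $|\E\rho|\le w_B/(2n)$, and $\E\rho^2=\theta(1-\theta)+(\E\rho)^2\le3w_B$ by \eqref{eq:block}. By Lemma~\ref{lem:step}, the expected increase in $\Phi$ is at most
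\[
\frac1{w_BL}\Big(\frac{Lw_B}{n}+9Dw_B\Big)=\frac{10}n .
\]
If $B$ is locked, play $\Peek(B)$. The chosen coordinate has $|d_{B,i}|>1$, so the move cannot change its sign. The expected decrease in $\|d_B\|_1$ is $\theta(1-x_{B,i})$ if $d_{B,i}>0$, and $(1-\theta)x_{B,i}$ otherwise. Both are at least $w_B/2$ by \eqref{eq:block}. This pays for the increase in $N$, so $\Phi$ does not increase in expectation.

Since $\Phi$ starts at $0$, optional stopping gives $\E[\Phi]\le10T/n$ at time $\tau$. As $N\le\Phi$, this proves the first claim.

For the second claim we apply Lemma~\ref{lem:transport} at time $\tau$ to the $M=(2D+2)n\le3L$ grid points. Using \eqref{eq:inv}, split the biases as $\alpha=\alpha'+\alpha''$, where
\[
\alpha'_B=Qf_B-f_B/L,\qquad\alpha''_B=f_B/L+d_B .
\]
By Lemma~\ref{lem:Q}(c), the prefix sums of $\alpha'$ vanish between blocks. Inside $B$ the gaps have length $w_B/n$. So $\alpha'$ contributes at most
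\[
\sum_Bw_B\Big(L+\sqrt{f_B^\top Qf_B/J}\Big)\le L+\sqrt{L\Phi/J}
\]
to $\sum_i|A_i|(x_{i+1}-x_i)$, where we used $\sum_Bw_B=1$ and $f_B^\top Qf_B\le L\Phi$. It contributes nothing to $A_M$. Every prefix sum of $\alpha''$ has size at most $\|\alpha''\|_1$. Therefore
\begin{equation}\label{eq:dist}
\CalDist\le4L+4\sqrt{L\Phi/J}+5\|\alpha''\|_1+30L .
\end{equation}
Since $J\ge T/n^2$ and $n\le L/2$, we have $\E\sqrt{L\Phi/J}\le\sqrt{10Ln}\le3L$.

It remains to bound $\|\alpha''\|_1$. The terms $f_B/L$ contribute at most $M\le3L$. An inner block takes on debt only when it is not locked, and then by at most $1$ per round (Lemma~\ref{lem:step}). So the inner debts total at most $2D(n+1)\le3L$. The end blocks have length $1/(2J)$, so their debts total at most $\Phi/(4J)$, which has expectation at most $5n/2\le2L$. Thus $\E\|\alpha''\|_1\le8L$, and \eqref{eq:dist} gives $\E[\CalDist]\le86L$.
\end{proof}

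Theorem~\ref{thm:alg} bounds the number of peeks only in expectation. Restarting turns this into a strict budget.

\begin{proofof}{Theorem~\ref{thm:main} (upper bound)}
If $k\le2\sqrt T$, run $\aosa$, which never peeks and has distance $O(\sqrt T)$ on every sequence of length at most $T$ \citep{acrs}. Otherwise proceed in phases $j=1,2,\dots$. If $k/2^j\ge\sqrt T$, phase $j$ runs a fresh copy of Algorithm~\ref{alg} with $n_j=\lceil160\cdot2^jT/k\rceil$, until it has made $k_j=\lfloor k/2^j\rfloor$ peeks or the rounds run out. If $k/2^j<\sqrt T$, phase $j$ runs $\aosa$ on all remaining rounds. In total there are at most $\sum_jk_j\le k$ peeks.

Condition on the history at the start of a phase $j$ of the first kind. Its expected number of peeks is at most $10T/n_j\le k_j/8$. By Markov's inequality, it is followed by another phase with probability at most $1/8$. Since $T/n_j^2\le k^2/T$, its expected distance is $O\big(2^j\frac Tk\log\frac{k^2}T\big)$. A phase of the second kind obeys the same bound, because there $\sqrt T<2^jT/k$. By subadditivity,
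\[
\E[\CalDist]\le\sum_{j\ge1}8^{1-j}\cdot O\Big(2^j\,\frac Tk\log\frac{k^2}T\Big)=O\Big(\frac Tk\log\frac{k^2}T\Big).
\]
\end{proofof}

\section{A Matching Lower Bound}

Our adversary builds on that of \cite{jigu}. They make the probability of a one an affine function of the cumulative residual $\sum_t(y^t-p^t)$, and they use an affine test to detect attempts to steer this residual back to zero. We borrow that plan, as well as their device of averaging over the forecaster's coins to obtain a fixed sequence. Locking in a large error with constant outcomes goes back to \cite{qiaovaliant}.

To obtain the logarithm, we make the probability $\mu$ of a one \emph{exponential} in the residual, and we use the test $1/p$. Under this test a peek is worth at most a constant, however small $\mu$ is. If $\mu$ changes by a constant factor for every $T/k$ units of residual, then each round without a peek costs the forecaster order $k/T$, again however small $\mu$ is. So the residual can be given room to cross $\Theta(\log(k^2/T))$ scales, and $k$ peeks are still too few to contain it.

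\begin{proofof}{Theorem~\ref{thm:main} (lower bound)}
Let $r=k^2/T$. We may assume that $r\ge8^8$. Indeed, a forecaster with a smaller budget also has budget $\lceil8^4\sqrt T\rceil$, which is at most $T/2$ for large $T$. The bound for that budget is $\Omega(\sqrt T)$, and this implies the claim for all smaller $k$.

\paragraph{The adversary.} Set
\[
\delta=\frac kT\le\frac12,\qquad\kappa=80\delta,\qquad\nu=r^{-1/4},\qquad R=\frac1{2\kappa}\ln\frac1{8\nu},\qquad\mu(s)=\frac18e^{\kappa(s-R)} .
\]
Then $\nu<\mu(s)<1/8$ whenever $|s|<R$, and $R\ge\frac{T}{1280k}\ln r$.

Fix a forecaster with budget $k$. Let $\bar p^t$ be the average of $p^t$ over the forecaster's coins, with the outcomes held fixed. This is a function of $y^{1:t}$. Let $S_t=\sum_{s\le t}(y^s-\bar p^s)$, and let $\tau$ be the first round with $|S_t|\ge R$, or $T$ if there is none. For $t\le\tau$, draw $y^t\sim\mathrm{Bernoulli}(\mu_t)$, where $\mu_t=\mu(S_{t-1})$. For $t>\tau$, set $y^t=\1[S_\tau>0]$. The sequence $y^{1:T}$ is independent of the forecaster's coins. So it suffices to bound $C=\E[\CalDist]$ from below, since some fixed sequence does at least as well as the average.

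We will show that $C\ge\min\{R/8,\sqrt T/84\}$. This proves the claim, because $\sqrt T=\frac Tk\sqrt r\ge\frac Tk\ln r$. Suppose that $C<R/8$. Lemma~\ref{lem:test} with $\varphi\equiv1$ and Jensen's inequality give $\E|S_T|\le C$. After round $\tau$ the residual $S_t$ only moves away from zero. Hence $\Pr[\tau<T]\le C/R<1/8$, and $\E[\tau]\ge7T/8$.

\paragraph{A potential.} Let $a=1+\kappa/4=1+20\delta$ and $G(s)=a/(\kappa\mu(s))$. Define
\[
h(p,0)=ap,\qquad h(p,1)=-\max\{1-p,1/2\}.
\]
We claim that for $t\le\tau$,
\begin{equation}\label{eq:G}
G(S_t)-G(S_{t-1})=\frac a{\kappa\mu_t}\Big(e^{-\kappa(y^t-\bar p^t)}-1\Big)\ge\frac{h(\bar p^t,y^t)}{\mu_t}.
\end{equation}
For $y^t=0$ this follows from $e^x-1\ge x$. For $y^t=1$, let $z=\max\{1-\bar p^t,1/2\}$. Since $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$, we get $1-e^{-\kappa(1-\bar p^t)}\le1-e^{-\kappa z}\le\kappa z/a$, as required.

Sum \eqref{eq:G} over $t<\tau$, and bound $h(\bar p^\tau,y^\tau)/\mu_\tau$ by $a/\nu$. Using $a\le11$ and $1+1/\kappa\le T/k$, we obtain
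\[
\sum_{t\le\tau}\frac{h(\bar p^t,y^t)}{\mu_t}\le G(S_{\tau-1})+\frac a\nu\le\frac a\nu\Big(\frac1\kappa+1\Big)\le\frac{11T}{k\nu}=11kr^{-3/4}\le\frac k2 .
\]
The function $h$ is concave in $p$, and $\tau$ and $\mu_t$ are determined by the outcomes. So by Jensen's inequality,
\begin{equation}\label{eq:h}
\E\sum_{t\le\tau}\frac{h(p^t,y^t)}{\mu_t}\le\frac k2 .
\end{equation}

\paragraph{One round.} Let $\varphi(p)=1/\max\{p,\nu/6\}$, and for $t\le\tau$ define
\[
X_t=\varphi(p^t)(y^t-p^t)+\frac{h(p^t,y^t)}{\mu_t}.
\]
Condition on $y^{1:t-1}$ and on the forecaster's coins. These determine whether $t\le\tau$, the value $\mu=\mu_t$, and whether the forecaster peeks. The outcome $y^t$ is still $\mathrm{Bernoulli}(\mu)$.

If the forecaster peeks, then $X_t\ge-1$ when $y^t=0$ and $X_t\ge-1/\mu$ when $y^t=1$, whatever it predicts. So $\E X_t\ge-2$.

If the forecaster does not peek, its prediction $p$ is also determined. We claim that then $\E X_t\ge8\delta$. There are three cases.
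\begin{itemize}
\item If $\nu/6\le p\le1/2$, then by the AM--GM inequality, $\mu\le1/8$ and $\delta\le1/2$,
\begin{align*}
\E X_t&=\frac\mu p-1+\frac{a(1-\mu)p}{\mu}-(1-p)\\
&=\frac\mu p+\big(1+20\delta(1-\mu)\big)\frac p\mu-2\ \ge\ 2\sqrt{1+16\delta}-2\ \ge\ 8\delta .
\end{align*}
\item If $p<\nu/6$, then $\E X_t\ge6(\mu-p)/\nu-1\ge4\ge8\delta$.
\item If $p>1/2$, then $\E X_t\ge-1+a(1-\mu)p/\mu-\frac12\ge\frac72a-\frac32\ge8\delta$.
\end{itemize}

\paragraph{Summing over rounds.} There are at most $k\le T/2$ peeks, so
\[
\E\sum_{t\le\tau}X_t\ge8\delta\big(\E[\tau]-k\big)-2k\ge8\delta\cdot\frac{3T}8-2k=k .
\]
Together with \eqref{eq:h}, this gives $\E\sum_{t\le\tau}\varphi(p^t)(y^t-p^t)\ge k/2$.

Now consider the rounds after $\tau$. If their outcomes are ones, they contribute a nonnegative amount to the test. If their outcomes are zeros, they contribute at least $-\frac6\nu\sum_{t>\tau}p^t$, and the average of this over the coins is $-\frac6\nu|S_T-S_\tau|\ge-\frac6\nu|S_T|$. Finally, $p\mapsto\varphi(p)(y-p)$ is $(36/\nu^2)$-Lipschitz for both values of $y$. So Lemma~\ref{lem:test} gives
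\[
\frac k2-\frac{6C}\nu\le\E\sum_{t=1}^T\varphi(p^t)(y^t-p^t)\le\frac{36C}{\nu^2}.
\]
Hence $C\ge k\nu^2/84=\sqrt T/84$.
\end{proofof}

\section{Comparison with ECE}

When it looks ahead on every round, $\osa$ has small $\ECE$, which is stronger than small distance to calibration. With a budget of peeks, the two measures are polynomially far apart, so the rate in Theorem~\ref{thm:main} could not have been obtained by bounding the $\ECE$ of the forecasts. This follows from a lower bound of \cite{noarov}, which implies that for every sufficiently large $u$ there is a distribution on $\{0,1\}^u$ under which every forecaster without peeks has $\E[\ECE]\ge u^{0.58}$.

\begin{proposition}
If $k\ge1$ and $T/k$ is sufficiently large, then every forecaster with budget $k$ has $\E[\ECE]=\Omega\big(\min\{T^{0.58},(T/k)^{1.38}\}\big)$ on some fixed outcome sequence.
\end{proposition}
\begin{proof}
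Let $u=\big\lfloor\min\{T,(T/(8k))^{1/0.42}\}\big\rfloor$. Draw $\lfloor T/u\rfloor$ consecutive segments of outcomes independently from the distribution above. In some segment the expected number of peeks is at most $2ku/T\le u^{0.58}/4$. Simulating the earlier segments privately, and replacing each prediction made after a peek by $1/2$, gives a forecaster for this segment that does not peek. Each replacement changes $\ECE$ by at most $2$. So the original predictions have expected $\ECE$ at least $u^{0.58}/2$ on this segment.

The biases of the segment are the difference between the biases of two prefixes. Hence one of these prefixes has expected $\ECE$ at least $u^{0.58}/4$. After that prefix, play all zeros or all ones according to a fair coin. Zeros cannot reduce a positive bias and ones cannot reduce the size of a negative bias, so the final expected $\ECE$ is at least $u^{0.58}/8$. Since $0.58/0.42>1.38$, the claim follows.
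\end{proof}

\end{document}
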